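# Graphical models for roll call data when legislators do not interact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov networks fitted to roll call votes are commonly read as maps of the relationships between legislators. We determine what the estimators return when there are no such relationships, and each legislator votes by ideological position with independent errors. With one ideological dimension, the population network has the sign pattern of a Möbius band. For $p$ legislators and $n\gg p\log p$ votes, the $\ell_1$-penalized estimate converges to an explicit profile whose width is of order $\sqrt{p/g}$, where $g$ is the local density of the bills' cut points. The joint estimator of Guo et al. (2015), with its theoretical tuning, has a transition at $n\asymp p^{3/2}\log p$. Below it, the estimator reports an almost regular network, shared by all issues, with degree of order $(n/\log p)^{1/3}$. Above it, differences between agendas appear as differences between networks. Finally, with $D$ ideological dimensions, the Kullback–Leibler divergence from the voting distribution to the best Ising model of maximum degree $d$ has exact order $p/d+p^{D/(D+1)}$.

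## 1. Introduction

Two kinds of model are in use for roll call data. Spatial models give each legislator an ideal point and treat votes as independent once the bill is known [Poole and Rosenthal (1997), Clinton, Jackman and Rivers (2004)]. Graphical models describe dependence through links between pairs of legislators [Banerjee, El Ghaoui and d'Aspremont (2008)]. Guo et al. (2015) estimated one Ising model per issue for the U.S. Senate, tying the models together by a group penalty. They found positive links within parties, some negative links between parties, more links among Democrats than among Republicans, and links specific to individual issues.

To interpret such findings, one needs to know what network would have been estimated had the spatial model been true. Diaconis, Goel and Holmes (2008) answered the corresponding question for multidimensional scaling: a cut-point model of voting produces horseshoes. Our goal is to answer it for Markov networks. We use their model, with independent errors added as in Proctor's (1970) version of the Guttman scale, and with cutting hyperplanes in higher dimensions.

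The consistency theory for these estimators assumes a sparse true graph [Ravikumar, Wainwright and Lafferty (2010), Guo et al. (2015)], and so does not apply. It is well known that a latent variable induces links, and that every Ising model has a latent variable representation [Epskamp et al. (2018), Marsman et al. (2018)]. In the other direction, Holland (1990) conjectured that smooth item response models approach a particular pairwise model as the number of items grows, and Zhang and Stout (1997) gave counterexamples. Other work removes latent effects in order to estimate a residual graph [Chandrasekaran, Parrilo and Willsky (2012), Taeb, Shah and Chandrasekaran (2020)].

Our results have two linear precedents: the tridiagonal inverse of Guttman's (1954) simplex, and the equivalent kernel of spline smoothing [Silverman (1984)]. To our knowledge, the signs, degrees and weights of the network fitted to spatial votes have not been determined before, nor has the error of the best pairwise approximation.

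Section 2 describes the model and the estimators, and Section 3 states the results. Section 4 discusses their bearing on the Senate data, and Section 5 their limitations. All proofs are in the Appendix.

## 2. Model and estimation methods

### 2.1. Problem setup

Legislator $j$ has ideal point $u_j\in[0,1]^D$. A bill is a pair $(\omega,\zeta)\in\mathbb S^{D-1}\times\mathbb R$. Its distribution, the *agenda*, has a density and is invariant under negation, so that either side is equally likely to be the "yes" side. The sincere and recorded votes are

$$S_j=\operatorname{sgn}(\langle\omega,u_j\rangle-\zeta),\qquad X_j=S_j\eta_j. \tag{2.1}$$

Here the $\eta_j$ are i.i.d. signs with mean $\rho\in(0,1)$, independent of the bill.

There are $K$ categories of bills. They share the ideal points and $\rho$, and differ only in their agendas. Category $k$ supplies $n_k$ independent votes, and $n=\min_k n_k$.

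### 2.2. Separate and joint estimation

A *row* for legislator $i$ is a vector $w$ consisting of a main effect $w_0$ and interactions $w_j$, $j\ne i$. The norms $|w|_1,|w|_2$ omit the main effect, and $\|w\|_1,\|w\|_2$ include it. Let $\widehat L_i(w)$ be the sample average of

$$\log\{1+\exp(-2X_iH)\},\qquad H=w_0+\sum_{j\ne i}w_jX_j,$$

and let $L_i(w)$ be its expectation.

The *nodewise estimator* minimizes

$$\widehat F_i(w)=\widehat L_i(w)+\lambda|w|_1 \tag{2.2}$$

for each $i$ [Ravikumar, Wainwright and Lafferty (2010)]. The *separate estimator* minimizes $\sum_i\widehat F_i(\theta_i)$ over symmetric matrices with rows $\theta_i$ [Höfling and Tibshirani (2009)]. Both treat one category at a time.

The *joint estimator* is any global minimizer, over $K$ symmetric matrices, of $\sum_i\widehat F_i(\theta_i^{(1)},\dots,\theta_i^{(K)})$, where now

$$\widehat F_i=\sum_{k=1}^K\widehat L_i^{(k)}(w^{(k)})+\lambda J,\qquad J=\sum_{j\ne i}\Big(\sum_{k=1}^K|w_j^{(k)}|\Big)^{1/2}. \tag{2.3}$$

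This is criterion (2.6) of Guo et al. (2015) in $\pm1$ coding, with the same $\lambda$. Their interactions are four times ours. For $\lambda>0$, all these minimizers exist once each legislator has cast both votes in each category.

## 3. The fitted networks

### 3.1. Sign pattern

Let $D=1$ and $u_1<\dots<u_p$. Let $\pi_j$, $j<p$, be the probability that the cut falls between legislators $j$ and $j+1$, and let $\pi_p$ be the probability that the sincere vote is unanimous. We join the two ends of the spectrum with a change of sign:

$$S_{j+p}=-S_j,\qquad \theta_{i,j+p}=-\theta_{i,j},\qquad \eta_{j+p}=\eta_j,\qquad \pi_{j+p}=\pi_j. \tag{3.1}$$

A positive entry that crosses the join is thus a negative link between opposite wings.

**Theorem 1 (Sign pattern).** *Suppose all $\pi_j>0$. For every $p\ge2$, $i$ and $\lambda\ge0$, the unique minimizer $\theta_i$ of $L_i(w)+\lambda|w|_1$ satisfies*

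$$\operatorname{sgn}\theta_{i,i+1}\ge\operatorname{sgn}\theta_{i,i+2}\ge\dots\ge\operatorname{sgn}\theta_{i,i+p-1}.$$

*If $\lambda=0$, at most one of these entries is zero.*

In the original labels, legislator $i$ and its positive neighbors form an interval, and its negative neighbors form an end segment of the spectrum. The network is therefore a band which, when it closes up, does so with one twist.

### 3.2. Asymptotic properties

From now on $p\to\infty$ with $\rho,K,D$ fixed and $\log n\le p$. Put $\varepsilon=C_0\sqrt{(\log p)/n}$, where $C_0$ is the absolute constant in Lemma 1. Statements about estimators hold with probability tending to one, and their error terms are uniform in $i$ and $k$. The letters $c,C$ denote positive constants.

We use the following conditions.

**(A)** Bounded agenda: The agenda densities are bounded by $C$.

**(B)** Nondegeneracy: The ideal points are at least $cp^{-1/D}$ apart. Some fixed ball $\mathcal B$ contains at least $cp$ of them, and the agenda density is at least $c$ on all hyperplanes meeting a fixed larger concentric ball.

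**(C)** Smooth one-dimensional agenda: $D=1$ and $u_j=(j-1)/p$. The cut point has a fixed positive density $g$ on $[0,1]$, whose periodic extension is Lipschitz. This density may depend on the category.

Condition (C) implies (A) and (B). Under (C), define $\ell_i=\sqrt{p/g(u_i)}$.

To describe the limit, let $\phi(y)=\log(2\cosh y)-\rho y$. For $\lambda_0\in[0,\rho^2)$, set

$$b=\operatorname{artanh}(\rho-\lambda_0/\rho),\qquad a=(1-\rho^2)\operatorname{sech}^2b,\qquad W(y)=\phi(y)-\phi(b).$$

Let $z$ solve

$$z'=2\rho\sqrt{2W(z)/a},\qquad z(0)=0,$$

with $z$ held constant if it reaches $b$. Define

$$\kappa(t)=\frac{z'(|t|)}{2\rho},\qquad T=\frac1{2\rho}\int_0^b\sqrt{\frac{a}{2W(y)}}\,dy .$$

The profile $\kappa$ is positive exactly on $(-T,T)$, and $\kappa'=-2\rho(\rho-\tanh z)/a$ on $(0,T)$. If $\lambda_0>0$, then $T<\infty$. If $\lambda_0=0$, then $T=\infty$, and $\kappa$ and $\kappa'$ decay exponentially.

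**Theorem 2 (Limiting profile).** *Assume (C) and $n/(p\log p)\to\infty$. Consider the property*

$$\sum_{0<|r|\le p/2}\Big\{\widehat\theta_{i,i+r}-\frac1{\ell_i}\kappa\Big(\frac r{\ell_i}\Big)\Big\}^2=o(p^{-1/2}). \tag{3.2}$$

(i) *If $\lambda\ge\varepsilon$ and $\lambda=\lambda_0+o(p^{-1/2})$, the nodewise estimator satisfies (3.2) for all $i$. The separate estimator satisfies it for all but $o(p)$ values of $i$.*

(ii) *If in addition $\lambda_0>0$, then for each fixed $\delta>0$ the nodewise estimate $\widehat\theta_{i,i+r}$ is positive for $0<|r|\le(T-\delta)\ell_i$ and zero for $(T+\delta)\ell_i\le|r|\le p/2$. Thus legislator $i$ has $(2T+o(1))\sqrt{p/g(u_i)}$ neighbors.*

(iii) *If $\varepsilon=O(\lambda)$ and $\lambda=o(p^{-3/4})$, the joint estimator satisfies (3.2) with $\lambda_0=0$, in each category with its own $g$, for all but $o(p)$ values of $i$.*

The profile has squared norm of order $p^{-1/2}$, so (3.2) says that the relative error vanishes. With a larger tuning parameter, the joint estimator behaves differently.

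**Theorem 3 (Cube-root law).** *Assume (A), with any $D$ and any ideal points. Let $b=\operatorname{artanh}\rho$ and*

$$d_\lambda=\frac b\rho\left\{\frac{K(1-\rho^2)^4}{\lambda^2}\right\}^{1/3}.$$

*Suppose $\lambda\to0$, $\varepsilon=O(\lambda)$ and $d_\lambda^{D+1}=o(p)$. Then all but $o(p)$ legislators have degree $(1+o(1))d_\lambda$ in the union of the jointly estimated graphs. For each such legislator $i$, all but $o(d_\lambda)$ neighbors $j$ satisfy, in every category $k$,*

$$|\widehat\theta^{(k)}_{ij}|=(1+o(1))\frac{b}{\rho d_\lambda},\qquad \operatorname{sgn}(\widehat\theta^{(k)}_{ij})\,E_k(S_iS_j)=1-o(1).$$

Guo et al. (2015) prove consistency for $\lambda$ proportional to $\sqrt{(\log p)/n}$. With that choice, and under (C), Theorem 3 covers $\log p\ll n\ll p^{3/2}\log p$, and Theorem 2(iii) covers $n\gg p^{3/2}\log p$. In the first range, almost every link of a typical legislator is common to all categories, and the degree does not depend on the agendas to first order. In the second, each category has its own band.

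### 3.3. Quality of the fit

The last result concerns all Ising models, however they are estimated. Let $P$ be the law of $X$, and let $\mathcal I_d$ be the set of Ising models with maximum degree at most $d$ and arbitrary parameters.

**Theorem 4 (Approximation error).** *Under (A) and (B), for all large $p$ and uniformly in $1\le d<p$,*

$$\inf_{Q\in\mathcal I_d}\operatorname{KL}(P\|Q)\asymp \frac pd+p^{D/(D+1)}.$$

The best independence model has divergence of order $p$. A network of degree $p^{1/(D+1)}$ therefore accounts for all but a vanishing fraction of the dependence, although no legislator influences any other. Further links cannot improve the order of the error.

## 4. Implications for the U.S. Senate voting records

Theorem 2 shows that each kind of pattern listed in the Introduction can arise without interactions.

- Ideological neighbors receive positive links, and opposite extremes receive negative ones.
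- A wing whose adjacent members are separated by one quarter as many bills receives twice as many links per member.
- Different agendas produce issue-specific links. For the nodewise estimator at fixed $\lambda\in(0,\rho^2)$, the proportion of legislator $i$'s links that are common to all categories is
$$\sqrt{\min_k g_k(u_i)\big/\max_k g_k(u_i)}+o(1),$$
whatever the error rate and the tuning parameter.

Guo et al. (2015) read additional links as greater cohesion. Theorem 2 supports that reading if cohesion means being rarely divided by the agenda. It gives no support to reading an individual link as a relationship between two senators.

These are statements about a null model, and we have not reanalyzed the data. The Senate categories contain only 29 to 97 votes for $p=100$, far below the sample size in Theorem 2. For illustration, $\rho=0.8$, $K=3$ and $\lambda=0.05$ give $d_\lambda\approx3.7$, which is too small for Theorem 3 to be taken numerically at face value.

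## 5. Concluding remarks

Under spatial voting, the fitted network is structured and fits well, yet its degrees and weights are set by the error rate, the tuning parameter and, with enough votes, the agenda.

Our results on joint estimation concern global minimizers of a nonconvex criterion, which a local algorithm need not find. They leave open the transition window $\lambda\asymp p^{-3/4}$ and the limiting profile for $D\ge2$. The common error rate also matters. We make no claim about logit or probit models, in which errors concentrate near the cut.

## Appendix: Proofs

Fix a legislator $i$ and a category. For a row $w$, put

$$Y=S_iH,\qquad y=\rho\sum_{j\ne i}w_jS_iS_j.$$

Then $L_i(w)=E\phi(Y)$. By symmetry of the agenda, $S_i$ is a fair sign independent of $(S_iS_j)_j$, so $y$ is the conditional mean of $Y$ given $(S_iS_j)_j$. Define

$$V(x)=\phi(x)-\phi(b)-\phi'(b)(x-b),$$

$$\Lambda=|w|_1-Ey/\rho=\sum_{j\ne i}|w_j|\{1-\operatorname{sgn}(w_j)ES_iS_j\},$$

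$$\mathcal E(w)=\frac a2|w|_2^2+EV(y)+\lambda_0\Lambda .$$

Both $V$ and $\Lambda$ are nonnegative, and $\phi'(b)=-\lambda_0/\rho$. For the joint estimator and in Theorem 4, we take $\lambda_0=0$.

In the setting of Theorems 1 and 2, we index rows by the offset $r=1,\dots,p-1$, using (3.1). There is then a random $R\in\{0,\dots,p-1\}$ such that $S_iS_{i+r}=1$ exactly when $r\le R$, and $q_r=\Pr(R=r)=\pi_{i+r}$. Write $y_r$ for the value of $y$ when $R=r$. Then

$$y_r-y_{r-1}=2\rho w_r,\qquad y_{p-1}=-y_0. \tag{A.1}$$

Part I derives the theorems from five propositions, which are proved in Part II.

### Part I: Propositions and proofs of Theorems 1–4

The first proposition writes the score as a second-order difference equation with positive coefficients.

**Proposition 1.** *Let $D=1$. For any row $w$, put $e_r=E(\rho-\tanh Y\mid R=r)$ and*

$$A_r=\rho\Big(\sum_{s\ge r}q_se_s-\sum_{s<r}q_se_s\Big),\qquad 0\le r\le p.$$

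*Then $A_p=-A_0$ and $A_{r+1}-A_r=-2\rho q_re_r$. For $1\le r<p$ there are $\alpha_r\in(0,1]$ and $\beta_r>0$, depending on $w$, such that*

$$-\partial_rL_i(w)=A_r-\alpha_rw_r,\qquad e_r-e_{r-1}=-\beta_rw_r.$$

The second reduces the sample criteria to $\mathcal E$. It holds for all sequences of rows, on one event of probability tending to one.

**Proposition 2.** (i) *For (2.2), tuned as in Theorem 2(i), let $F_*=\phi(b)+\lambda_0b/\rho$. If $\widehat F_i(w)\le F_*+o(1)$, then $\|w\|_2\to0$ and*

$$\widehat F_i(w)-F_*\ge(1+o(1))\mathcal E(w)+o(p^{-1/2}).$$

(ii) *For (2.3), with $\lambda\to0$ and $\varepsilon=O(\lambda)$, let $F_*=K\phi(b)$. If $\widehat F_i\le F_*+o(1)$, then*

$$\widehat F_i-F_*\ge(1+o(1))\Big\{\sum_k\mathcal E_k(w^{(k)})+\lambda J\Big\}+O(\varepsilon).$$

(iii) *Both displays hold with equality for all rows with $w_0=0$, $|w|_1=O(1)$ and $|w|_2\to0$.*

**Proposition 3.** *Under (C), uniformly in $i$,*

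$$\min_w\mathcal E(w)=\frac{\sigma}{\ell_i}+o(p^{-1/2}),\qquad \sigma=\frac1\rho\int_0^b\sqrt{2aW(x)}\,dx.$$

*There is a symmetric matrix $\Theta^*$ with zero diagonal whose rows attain this value up to $o(p^{-1/2})$, satisfy (3.2), and obey $|\theta^*_{i,i+r}|\le Cp^{-1/2}e^{-c|r|/\sqrt p}$ for $|r|\le p/2$.*

Call a group of legislators *split* if their sincere votes are not all equal.

**Proposition 4.** *Under (A), for each integer $1\le m\le\sqrt p$ there is a partition of the legislators into groups $B$ of size $m$ or $m+1$ such that, in every category,*

$$\sum_B|B|\Pr(B\text{ is split})\le Cp(m/p)^{1/D}.$$

Let $\operatorname{ent}(x)$ be the entropy of a sign with mean $x$.

**Proposition 5.** *Let $\mu$ be a random vector with $E\mu=0$ and all $|\mu_j|\le(1+\rho)/2$. Given a graph, set $\Gamma_{ij}=\rho^2ES_iS_j-E\mu_i\mu_j$ on its edges, and $\Gamma_{ij}=0$ elsewhere. There is $c_1>0$ such that, if $\max_i\sum_j|\Gamma_{ij}|\le c_1$, every Ising model $Q$ on this graph satisfies*

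$$\operatorname{KL}(P\|Q)\ge\sum_j\{E\operatorname{ent}(\mu_j)-\operatorname{ent}(\rho)\}-C\sum_{i,j}\Gamma_{ij}^2-C\log p.$$

**Proof of Theorem 1.** Since $X$ has full support, the criterion is strictly convex and coercive. Its minimizer $w$ has $w_0=0$ by symmetry. Proposition 1 and the optimality conditions give

$$w_r>0\iff A_r>\lambda,\qquad w_r<0\iff A_r<-\lambda. \tag{A.2}$$

We first show that $e$ cannot take both signs. Otherwise there are $s<s'$ with $e_se_{s'}<0$ and only zeros in between. Suppose $e_s<0<e_{s'}$. Then $w_{s'}<0$, so $A_{s'}<-\lambda$.

Whenever $e_r>0$ and $A_r<-\lambda$, we have $A_{r+1}<-\lambda$. If $r+1<p$, this gives $w_{r+1}<0$ and $e_{r+1}>0$. By induction, $A_p<0$. Likewise $w_{s+1}<0$, and the same induction run backward from $e_s<0$, $A_{s+1}<-\lambda$ gives $A_0<0$. This contradicts $A_p=-A_0$. The case $e_s>0>e_{s'}$ follows by reversing all signs.

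Suppose next that all $e_r\le0$. Then $A$ is nondecreasing, so for some $s$ we have $w_r\le0$ for $r\le s$ and $w_r\ge0$ for $r>s$. Given $R=s$, we have $Y=-\sum_r|w_r|\eta_{i+r}$. Comparison with fair signs shows that $E(\tanh Y\mid R=s)\le0$. Hence $e_s\ge\rho$, a contradiction.

Thus $e\ge0$ and $A$ is nonincreasing, and (A.2) gives the sign pattern.

If $\lambda=0$ and two entries vanish, then $A_r=A_{r+1}=0$ for some $r$, so $e_r=0$. The recursions then force $w=0$ and $e=0$. This is impossible, since $w=0$ gives $e\equiv\rho$. ∎

**Proof of Theorem 2.** (i) By Propositions 2 and 3, every row satisfies

$$\widehat F_i(w)\ge F_*+\sigma/\ell_i-o(p^{-1/2}),$$

and the rows of $\Theta^*$ attain this bound up to $o(p^{-1/2})$. Hence so does every nodewise minimizer. The separate estimator attains it on average over $i$, and therefore for all but $o(p)$ rows by Markov's inequality.

Any such row $w$ has $\mathcal E(w)\le\min\mathcal E+o(p^{-1/2})$. Since $\mathcal E-\frac a2|\cdot|_2^2$ is convex,

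$$\frac a8|w-\theta_i^*|_2^2\le\tfrac12\mathcal E(w)+\tfrac12\mathcal E(\theta_i^*)-\min\mathcal E=o(p^{-1/2}).$$

This proves (3.2).

(ii) For the nodewise minimizer, $\mathcal E(w)\to0$ gives $\Lambda\to0$ and $Ey\to b$. Thus $y_r\le\rho|w|_1=b+o(1)$ for all $r$. Since $\|w\|_2\to0$, it follows that $e_r\ge\lambda_0/\rho-o(1)$, and so

$$A_r-A_{r+1}\ge c/p. \tag{A.3}$$

By Lemma 1 below and the optimality conditions, $\alpha_rw_r$ is obtained by soft-thresholding $A_r+o(p^{-1/2})$ at $\lambda$.

By (3.2), some $r\in[T\ell_i,(T+\delta/2)\ell_i]$ has $w_r=o(p^{-1/2})$, and hence $A_r\le\lambda+o(p^{-1/2})$. Then (A.3) gives $w_s\le0$ for all $s\ge(T+\delta)\ell_i$.

Similarly, taking $\delta<T$, some $r\in[(T-\delta/2)\ell_i,T\ell_i]$ has $w_r>0$, and hence $A_r\ge\lambda-o(p^{-1/2})$. Then (A.3) gives $w_s>0$ for all $s\le(T-\delta)\ell_i$.

The mirror argument gives $w_s\ge0$ for $s\le p-(T+\delta)\ell_i$, and $w_s<0$ for $s\ge p-(T-\delta)\ell_i$. By (3.1), this is the claim.

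(iii) Use the matrix $\Theta^*$ of each category as a competitor. Its rows have $J=O(p^{1/4})$, so $\lambda J=o(p^{-1/2})$. The argument for (i) now applies to $\sum_k\mathcal E_k$, using Proposition 2(ii) and (iii). ∎

**Proof of Theorem 3.** Here $a=(1-\rho^2)^2$. Put $\tau=(K\lambda/a)^{2/3}$, so that $d_\lambda=Kb/(\rho\tau)$ and $\varepsilon=o(\tau)$. For rows $w^{(1)},\dots,w^{(K)}$, let $\nu_j=\sum_k|w_j^{(k)}|$ and $x_j=\sqrt{\nu_j/\tau}$. Expanding the right side verifies the identity

$$\begin{aligned}\frac a2\sum_k|w^{(k)}|_2^2+\lambda J={}&\frac{3a\tau}{2K}\sum_j\nu_j+\frac{a\tau^2}{2K}\sum_jx_j(x_j-1)^2(x_j+2)\\&+\frac a2\sum_{j,k}\Big(|w_j^{(k)}|-\frac{\nu_j}K\Big)^2.\end{aligned} \tag{A.4}$$

If $\widehat F_i\le F_*+O(\tau)$, Proposition 2 gives $\mathcal E_k\to0$ and hence $E_ky\to b$. Therefore

$$\sum_j\nu_j=Kb/\rho+\sum_k\Lambda_k+o(1). \tag{A.5}$$

It follows that all rows satisfy $\widehat F_i-F_*\ge3ab\tau/(2\rho)-o(\tau)$.

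For a competitor, apply Proposition 4 with $m=\lceil d_\lambda\rceil$. In every category, give each pair within a group $B$ the weight $b/\{\rho(|B|-1)\}$, and set all other parameters to zero. The left side of (A.4) is then $3ab\tau/(2\rho)+o(\tau)$. Also $|y|\le b$, with $y=b$ unless the group is split. So the sum of $E_kV(y)$ over all rows is $O(p(d_\lambda/p)^{1/D})=o(p\tau)$.

The competitor thus attains the lower bound on average, and all but $o(p)$ rows of the joint estimator attain it up to $o(\tau)$. For these rows, (A.4) and (A.5) give

$$\Lambda_k\to0,\qquad \sum_jx_j^2=(1+o(1))d_\lambda,\qquad \sum_jx_j(x_j-1)^2=o(d_\lambda), \tag{A.6}$$

and the last sum in (A.4) is $o(d_\lambda\tau^2)$.

It remains to exclude very small nonzero links, for which we use the second-order argument of Chen, Xu and Ye (2010). Multiply the $K$ interactions of a linked pair by a scalar $s$. At $s=1$, the total loss has second derivative at most $2\nu_j^2$, and the total penalty has second derivative $-\lambda\sqrt{\nu_j}/2$. Minimality gives $\nu_j^{3/2}\ge\lambda/4$, that is, $x_j^3\ge a/(4K)$.

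Consequently $\sum_{x_j>0}(x_j-1)^2=o(d_\lambda)$. By (A.6) and the triangle inequality, there are $(1+o(1))d_\lambda$ links. All but $o(d_\lambda)$ of them have $|w_j^{(k)}|=(1+o(1))\tau/K$ for every $k$. The assertion about signs follows from $\Lambda_k\to0$. ∎

**Proof of Theorem 4.** *Upper bound.* Apply Proposition 4 with $m=\min\{d,\lfloor p^{1/(D+1)}\rfloor\}$. Let $Q$ be the product over groups of the Curie–Weiss laws

$$Q_B(x)=Z_N^{-1}\exp\Big\{\frac{b}{2\rho N}\Big(\sum_{j\in B}x_j\Big)^2\Big\},\qquad N=|B|.$$

Then $Q\in\mathcal I_d$. A Gaussian integral gives

$$Z_N=\sqrt{\frac{N\rho}{2\pi b}}\int e^{Nf(t)}\,dt,\qquad f(t)=\log(2\cosh t)-\frac{\rho t^2}{2b}.$$

The maxima of $f$ are at $\pm b$ and are nondegenerate, with value $\operatorname{ent}(\rho)+\rho b/2$. By Laplace's method,

$$\log Z_N\le N\operatorname{ent}(\rho)+N\rho b/2+C.$$

Given $S$, an unsplit group has $E(\sum_BX_j)^2\ge N^2\rho^2$, so its divergence from $Q_B$ is at most $C$. For a split group, the divergence is at most $\max_x\{-\log Q_B(x)\}\le CN$. By convexity,

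$$\operatorname{KL}(P\|Q)\le Cp/m+Cp(m/p)^{1/D},$$

which has the required order.

*Lower bound of order $p/d$.* Apply Proposition 5 to the graph of $Q$, with $\mu=(1-\delta/d)\rho S$. Each row of $\Gamma$ has at most $d$ nonzero entries, each of magnitude at most $2\delta/d$. By concavity of entropy, for small fixed $\delta$,

$$\operatorname{KL}(P\|Q)\ge(c\delta-C\delta^2)p/d-C\log p. \tag{A.7}$$

*Lower bound of order $p^{D/(D+1)}$.* We perturb the votes within distance $h=p^{-1/(D+1)}$ of the cut. Choose a smooth function $\gamma$ supported in $[-1,1]$ with $\gamma^{(2D)}(0)<0$, and let $\chi=\gamma^{(2D+1)}$.

By thinning the agenda, construct an indicator $I$ such that the bills with $I=1$ have a constant positive density on the set of hyperplanes in (B), and zero density elsewhere. Set

$$U_j=I\,\mathbf 1\{u_j\in\mathcal B\}\,\chi\Big(\frac{\langle\omega,u_j\rangle-\zeta}{h}\Big),\qquad \mu=\rho S-\delta U.$$

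Integration over $\zeta$ gives $EU_j=0$ and $EU_j^2\le Ch$. For $u_j\in\mathcal B$, it also gives $ES_jU_j\ge ch$.

More generally, each of $ES_iU_j$ and $EU_iU_j$ is either zero or a fixed constant times $h$ times the spherical average of $F(\langle\omega,u_i-u_j\rangle/h)$. The respective functions are

$$F(x)=-2\gamma^{(2D)}(-x),\qquad F(x)=\int\chi(s+x)\chi(s)\,ds.$$

Each is the derivative of order $2D$ of a smooth function supported in $[-2,2]$.

For $r\ge4$, the spherical average of $F(r\omega_1)$ is $O(r^{-2D-1})$. Indeed, it vanishes if $D=1$. If $D\ge2$, integrate by parts $2D$ times against the density of $\omega_1$, which is smooth on $[-1/2,1/2]$. On the complete graph we therefore have

$$|\Gamma_{ij}|\le C\delta h\,(1+|u_i-u_j|/h)^{-2D-1}.$$

Separation of the ideal points gives $\sum_j|\Gamma_{ij}|\le C\delta ph^{D+1}=C\delta$, and hence $\sum_{i,j}\Gamma_{ij}^2\le C\delta^2ph$. By Taylor's theorem,

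$$\operatorname{ent}(\mu_j)\ge\operatorname{ent}(\rho)+b\delta S_jU_j-C\delta^2U_j^2.$$

Proposition 5 now yields $\operatorname{KL}(P\|Q)\ge(c\delta-C\delta^2)ph-C\log p$. Fix $\delta$ small and average this bound with (A.7). ∎

### Part II: Proofs of propositions

Two lemmas are needed.

**Lemma 1.** *There is an absolute constant $C_0$ such that, with probability tending to one, for all $i$, all categories and all $w$,*

$$|\widehat L_i(w)-L_i(w)|\le\varepsilon(1+\|w\|_1).$$

*On any fixed $\ell_1$ ball, the first partial derivatives of $\widehat L_i-L_i$ are uniformly $O(\varepsilon)$.*

**Proof.** The loss is a 2-Lipschitz function of $X_iH$ and is constant at $w=0$. Symmetrization and contraction [Ledoux and Talagrand (1991), Theorem 4.12] bound the expected supremum over $\|w\|_1\le M$ by $CM\sqrt{(\log p)/n}$. By the bounded differences inequality, the supremum itself obeys a bound of this form with probability at least $1-p^{-4}$.

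Take a union bound over $i$, the categories and $M=1,2,4,\dots,M_*$, where $\sqrt n\le M_*<2\sqrt n$. This involves $O(p^2)$ events.

The loss exceeds the positively homogeneous function $(-2X_iH)_+$ by an amount in $[0,\log2]$. So for $t\ge1$, the absolute deviation at $tw$ is at most $t$ times that at $w$, plus $2t\log2$. This extends the bound beyond $M_*$.

For the derivatives, apply the argument of the first paragraph to $\tanh(X_jH)-X_iX_j$, with $X_j$ replaced by 1 for the main effect. ∎

**Lemma 2.** *For every row,*

$$c\|w\|_2\le\min\{E|Y|,E|Y-b|\},\qquad E|Y-b|\le C\{\sqrt{EV(Y)}+EV(Y)\}.$$

*If $\|w\|_2\le1$, then*

$$EV(Y)=\{1+O(\|w\|_2)\}\Big\{EV(y)+\frac a2|w|_2^2+\frac12\phi''(b)w_0^2\Big\}.$$

**Proof.** Given $(S_iS_j)_j$, the variable $\xi=Y-y$ is a sum of independent centered terms. It has variance $v=w_0^2+(1-\rho^2)|w|_2^2$ and fourth moment at most $Cv^2$. Hölder's inequality gives $E|\xi|\ge c\sqrt v$. Jensen's inequality gives $E|\xi|\le2E|Y-t|$ for every constant $t$. This proves the first bound.

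The second follows from $V(x)\ge c\min\{|x-b|,(x-b)^2\}$, and it holds equally with $y$ in place of $Y$.

Finally, $\phi'''$ is bounded, so a conditional Taylor expansion gives

$$\big|EV(Y)-EV(y)-\tfrac12\phi''(b)v\big|\le Cv\,(E|y-b|+\sqrt v)\le C\sqrt v\,\{v+EV(y)\}.$$

This is the stated expansion. ∎

**Proof of Proposition 1.** The identities for $A$ are immediate. Write $Y=Y'+w_rZ$, where $Z=S_iS_{i+r}\eta_{i+r}$. Since $Z=\pm1$,

$$\rho-\tanh Y=B_0-w_rB_1Z,\qquad B_1=\frac12\int_{-1}^1\operatorname{sech}^2(Y'+w_rt)\,dt,$$

where $B_0$ and $B_1$ are functions of $Y'$.

Given $(R,Y')$, the sign $Z$ has mean $\rho S_iS_{i+r}$ and variance $1-\rho^2$. Hence

$$-\partial_rL_i=E\{(\rho-\tanh Y)Z\}=A_r-(1-\rho^2)w_rEB_1.$$

The law of $Y'$ is the same given $R=r$ as given $R=r-1$, while the mean of $Z$ changes sign. Thus $e_r-e_{r-1}=-2\rho w_rE(B_1\mid R=r)$. ∎

**Proof of Proposition 2.** The definition of $V$ gives the exact identity

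$$L_i(w)+\lambda_0|w|_1=\phi(b)+\lambda_0b/\rho+EV(Y)+\lambda_0\Lambda. \tag{A.8}$$

(i) We have $|w|_1=\Lambda+Ey/\rho$. By Lemma 2, $|w_0|+|Ey|\le C\{1+EV(Y)\}$. Since $\varepsilon=o(p^{-1/2})$, Lemma 1 and (A.8) give

$$\widehat F_i-F_*\ge(1-o(1))EV(Y)+(\lambda-\varepsilon)\Lambda-o(p^{-1/2}).$$

Here $\lambda-\varepsilon\ge(1-o(1))\lambda_0\ge0$, including when $\lambda_0=0$. The hypothesis therefore gives $EV(Y)\to0$, and Lemma 2 gives both conclusions.

(ii) The losses are nonnegative, so $J\le C/\lambda$. For each $w=w^{(k)}$, Hölder's inequality gives $|w|_1\le J^{2/3}|w|_2^{2/3}$. The error in Lemma 1 is therefore $o(1)(1+\|w\|_2)$.

Since $L_i(w)\ge(1-\rho)E|Y|\ge c\|w\|_2$, the norm $\|w\|_2$ is bounded, and the error is $o(1)$. Then (A.8) gives $EV(Y)\to0$, and so $\|w\|_2\to0$.

We can now improve the error bound: $\varepsilon|w|_1\le\varepsilon J|w|_2^{1/2}=o(\lambda J)$. Lemmas 1 and 2 give the claim.

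(iii) This follows directly from (A.8) and the two lemmas. ∎

**Proof of Proposition 3.** Write $\ell=\ell_i$.

*Lower bound.* We use a discrete form of an argument from the theory of phase transitions [Modica (1987)]. It suffices to consider rows with $\mathcal E(w)=O(p^{-1/2})$. Then $EV(y)\to0$, so $M=\max_ry_r\ge b-o(1)$. Since $\rho|w|_1\ge M$,

$$\mathcal E(w)\ge\frac a2|w|_2^2+\sum_rq_r\Big\{V(y_r)+\frac{\lambda_0}\rho(M-y_r)\Big\}.$$

Every term is nonnegative, and $W(x)=V(x)+\lambda_0(b-x)/\rho$.

Fix $\delta>0$. If $y_r\le b-\delta$, the expression in braces is at least $(1-o(1))W(y_r)$, and $W(y_r)\ge W(b-\delta)>0$. There are therefore only $O(\sqrt p)$ such indices. Let $r_1$ and $r_2$ be the first and last indices with $y_r>b-\delta$. By periodic continuity of $g$, we have $q_r=(1+o(1))\ell^{-2}$ outside $[r_1,r_2]$.

Define

$$\Psi(x)=\frac1{2\rho}\int_{\min(x,b)}^b\sqrt{2aW(t)}\,dt.$$

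This function is convex and nonincreasing, because $W$ decreases on $(-\infty,b]$. For $r<r_1$, the arithmetic–geometric mean inequality, (A.1) and convexity give

$$\frac a2w_{r+1}^2+\frac{W(y_r)}{\ell^2}\ge\frac{|\Psi'(y_r)|\,|y_{r+1}-y_r|}{\ell}\ge\frac{\Psi(y_r)-\Psi(y_{r+1})}{\ell}.$$

For $r>r_2$, use the same inequality with $w_r,y_{r-1}$ in place of $w_{r+1},y_{r+1}$. No coefficient is used twice. Summing, and using $y_{p-1}=-y_0$, we obtain

$$(1+o(1))\,\ell\,\mathcal E(w)\ge\Psi(y_0)+\Psi(-y_0)-2\Psi(b-\delta)\ge2\Psi(0)-2\Psi(b-\delta).$$

Since $2\Psi(0)=\sigma$, letting $\delta\to0$ proves the lower bound.

*Upper bound.* Let $\kappa_i(r)=\ell_i^{-1}\kappa(r/\ell_i)$, extended periodically in $i$. Consider first the row with entry $\kappa_i(r)$ at each offset $0<|r|<p/2$, and zeros elsewhere. For $r<p/2$,

$$y_r=y_{p-1-r}=2\rho\sum_{s=1}^r\kappa_i(s)=z(r/\ell)+O(1/\ell),$$

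$$\rho|w|_1-y_r=2\rho\sum_{r<s<p/2}\kappa_i(s).$$

Using $V(b)=V'(b)=0$ and the exponential decay of $\kappa$, Riemann sums give

$$\ell\,\mathcal E(w)\to2\int_0^\infty\Big\{\frac a2\kappa^2+W(z)\Big\}dt=2\int_0^\infty\sqrt{2aW(z)}\,\frac{z'}{2\rho}\,dt=\sigma.$$

To obtain a symmetric matrix, set $\theta^*_{i,i+r}=\{\kappa_i(r)+\kappa_{i+r}(r)\}/2$ for $0<|r|<p/2$. Since $\ell_{i+r}/\ell_i=1+O(|r|/p)$, this changes the entry at offset $r$ by at most $Cp^{-1}e^{-c|r|/\sqrt p}$.

Each $y_r$ then changes by $O(p^{-1/2})$. We also have $E|V'(y)|=O(p^{-1/2})$ and $\Pr(S_i\ne S_{i+r})\le C|r|/p$. Hence each of the three terms of $\mathcal E$ changes by $O(1/p)$. The remaining assertions are immediate. ∎

**Proof of Proposition 4.** Divide $[0,1]^D$ into cubes of side $1/\lceil(p/m)^{1/D}\rceil$, ordered so that consecutive cubes share a face. List the legislators cube by cube, and cut the list into consecutive groups of size $m$ or $m+1$. This is possible because $m^2\le p$.

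A group extending over $s$ consecutive cubes has diameter at most $Cs(m/p)^{1/D}$. The sum of these numbers $s$ is at most the number of cubes plus the number of groups, which is $O(p/m)$. By (A), the probability that a group is split is at most $C$ times its diameter. Summing proves the claim. ∎

**Proof of Proposition 5.** We use the maximum entropy characterization of exponential families [Csiszár (1975)], with a competitor made by thresholding Gaussians [Emrich and Piedmonte (1991)].

Given $\mu$, put $X'_j=\operatorname{sgn}(G_j+t_j)$, where $G\sim N(0,I_p+\Sigma)$, the matrix $\Sigma$ has zero diagonal, and $t_j$ is chosen to give mean $\mu_j$. The thresholds $t_j$ are bounded.

The derivative of $\operatorname{Cov}(X_i',X_j'\mid\mu)$ with respect to $\Sigma_{ij}$ is four times the bivariate normal density at $(t_i,t_j)$. It is bounded below for $|\Sigma_{ij}|\le1/2$. For small $c_1$ we can therefore choose $|\Sigma_{ij}|\le C|\Gamma_{ij}|$ so that these covariances equal $\Gamma_{ij}$. The row sum condition gives $\|\Sigma\|_{\mathrm{op}}\le1/2$, so $G$ exists.

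Write $\operatorname{Ent}$ for entropy. Data processing, relative to independent Gaussians, gives for each value of $\mu$

$$\sum_j\operatorname{ent}(\mu_j)-\operatorname{Ent}(X'\mid\mu)\le-\tfrac12\log\det(I_p+\Sigma)\le C\sum_{i,j}\Gamma_{ij}^2.$$

After averaging over $\mu$, the vectors $X'$ and $X$ have the same means and the same second moments on the edges. Thus

$$-E\log Q(X)=-E\log Q(X')\ge\operatorname{Ent}(X')\ge\sum_jE\operatorname{ent}(\mu_j)-C\sum_{i,j}\Gamma_{ij}^2.$$

Half-spaces induce at most $(p+1)^{D+1}$ sincere patterns, so $\operatorname{Ent}(X)\le p\operatorname{ent}(\rho)+C\log p$. Subtracting completes the proof. ∎

## References

Banerjee, O., El Ghaoui, L. and d'Aspremont, A. (2008). Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. *J. Mach. Learn. Res.* **9** 485–516.

Chandrasekaran, V., Parrilo, P. A. and Willsky, A. S. (2012). Latent variable graphical model selection via convex optimization. *Ann. Statist.* **40** 1935–1967.

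Chen, X., Xu, F. and Ye, Y. (2010). Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM J. Sci. Comput.* **32** 2832–2852.

Clinton, J., Jackman, S. and Rivers, D. (2004). The statistical analysis of roll call data. *American Political Science Review* **98** 355–370.

Csiszár, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* **3** 146–158.

Diaconis, P., Goel, S. and Holmes, S. (2008). Horseshoes in multidimensional scaling and local kernel methods. *Ann. Appl. Stat.* **2** 777–807.

Emrich, L. J. and Piedmonte, M. R. (1991). A method for generating high-dimensional multivariate binary variates. *Amer. Statist.* **45** 302–304.

Epskamp, S., Maris, G., Waldorp, L. J. and Borsboom, D. (2018). Network psychometrics. In *The Wiley Handbook of Psychometric Testing*. Wiley. arXiv:1609.02818.

Guo, J., Cheng, J., Levina, E., Michailidis, G. and Zhu, J. (2015). Estimating heterogeneous graphical models for discrete data with an application to roll call voting. *Ann. Appl. Stat.* **9** 821–848.

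Guttman, L. (1954). A new approach to factor analysis: The radex. In *Mathematical Thinking in the Social Sciences* (P. F. Lazarsfeld, ed.). Free Press, Glencoe, IL.

Höfling, H. and Tibshirani, R. (2009). Estimation of sparse binary pairwise Markov networks using pseudo-likelihoods. *J. Mach. Learn. Res.* **10** 883–906.

Holland, P. W. (1990). The Dutch identity: A new tool for the study of item response models. *Psychometrika* **55** 5–18.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

Marsman, M., Borsboom, D., Kruis, J., Epskamp, S., van Bork, R., Waldorp, L. J., van der Maas, H. L. J. and Maris, G. (2018). An introduction to network psychometrics: Relating Ising network models to item response theory models. *Multivariate Behavioral Research* **53** 15–35.

Modica, L. (1987). The gradient theory of phase transitions and the minimal interface criterion. *Arch. Ration. Mech. Anal.* **98** 123–142.

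Poole, K. T. and Rosenthal, H. (1997). *Congress: A Political-Economic History of Roll Call Voting*. Oxford Univ. Press, Oxford.

Proctor, C. H. (1970). A probabilistic formulation and statistical analysis of Guttman scaling. *Psychometrika* **35** 73–78.

Ravikumar, P., Wainwright, M. J. and Lafferty, J. D. (2010). High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. *Ann. Statist.* **38** 1287–1319.

Silverman, B. W. (1984). Spline smoothing: The equivalent variable kernel method. *Ann. Statist.* **12** 898–916.

Taeb, A., Shah, P. and Chandrasekaran, V. (2020). Learning exponential family graphical models with latent variables using regularized conditional likelihood. arXiv:2010.09386.

Zhang, J. and Stout, W. (1997). On Holland's Dutch identity conjecture. *Psychometrika* **62** 375–392.
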